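# Sign Conflicts in Multiply Connected Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Druzdzel and Henrion [1993] express the effect of evidence in a Qualitative Probabilistic Network (QPN) as a sum of signs over evidential trails. Their propagation algorithm does not always return this sum. We ask when all the trails agree, and whether agreement can be recognized efficiently. We compute the sum in polynomial time in every network without zero signs, for any prior evidence and any pattern of product synergies. For symmetric plus and minus signs on a 3-connected graph with nonadjacent query nodes, we show that agreement has exactly two forms: ordinary balance, and a second form in which causes compete at every branching. When zero synergies are admitted, we determine for each fixed pattern of zeros whether the problem remains polynomial or becomes NP-complete.

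## Introduction

A qualitative argument is conclusive only if no other argument points the opposite way. In a QPN [Wellman, 1990], the arguments are the trails from the evidence to the node of interest, and there may be exponentially many of them. Druzdzel and Henrion [1993] took the sum of their signs as the answer to a query and proposed to find it by passing messages between nodes. They also reported that loops with negative product synergies frequently make the answer ambiguous.

Van Kouwen, Renooij, and Schot [2009] found that this algorithm can give incorrect results, and adapted it. We know of no proof, however, that any polynomial procedure returns the sum in the presence of general intercausal links. The difficulty is that a product synergy belongs to a *pair* of arcs, while a trail may visit a node only once.

Related questions are understood when labels belong to single edges. Suppose that edges carry group elements that are inverted on backward traversal. Then all paths between two vertices agree exactly when the relevant part of the graph is balanced [Harary, 1953; Kawase *et al.*, 2020]. The closest result to ours is that of Arkin, Papadimitriou, and Yannakakis [1991], who test whether all such paths have the same length modulo a fixed integer. With lengths modulo 4, their test handles symmetric signs at noisy-OR findings and at nodes of degree three. It does not cover general synergies among four or more parents, or signs that depend on the direction of travel. For real costs on sets of arcs in acyclic digraphs, Çela *et al.* [2023] give a local criterion similar in spirit to ours.

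The main contribution of this paper is a polynomial test for agreement that works for arbitrary labels on pairs of consecutive edges. We also describe the 3-connected, symmetrically signed graphs that pass the test, and classify the zero synergies that make it intractable.

All graphs are finite, and paths never repeat a vertex. We speak of nodes and arcs in a network, and of vertices and edges in an undirected graph. In products, the signs $+$ and $-$ are identified with $1$ and $-1$.

## Qualitative Networks and Trail Sums

A QPN is a directed acyclic graph whose arcs carry signs from $\{+,-,0,?\}$. Let $L$ be the set of nodes observed so far, and let $K$ consist of $L$ and its ancestors. Each pair of parents of a node in $K$ carries an *intercausal sign*, which is part of the input. The operators $\otimes$ and $\oplus$ are the usual multiplication and addition of signs, so that $+\oplus-={?}$.

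**Definition 1 (trail sum)** *Let $e,n\notin L$ be distinct. An* evidential trail *is a path from $e$ to $n$ in the underlying graph whose head-to-head nodes lie in $K$ and whose other nodes lie outside $L$. Its sign is the product of the intercausal signs at its head-to-head nodes and the signs of its arcs that do not enter those nodes. The* trail sum *$\Sigma(e,n)$ is the $\oplus$-sum of the signs of all evidential trails.*

We allow signs to depend on the direction of travel, since influences between multi-valued variables need not be symmetric [Carter, 2022].

A network is *zero-free* if none of its signs is $0$. This is a mild restriction. An arc with zero influence can be deleted. At an observed node with positive probabilities, zero synergy in the sense of Druzdzel and Henrion means that

$$\frac{\Pr(c_0|a_1b_1x_i)}{\Pr(c_0|a_2b_1x_i)}=\frac{\Pr(c_0|a_1b_2x_j)}{\Pr(c_0|a_2b_2x_j)}\quad\text{for all }i,j.$$

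The parent $a$ then factors out of the likelihood, and its arc can be redirected to an observed child of its own.

A small example shows that their algorithm can miss a trail. Take causes $e,x,y,n$, with one observed effect for each of the pairs $en$, $ex$, $nx$, $xy$, and $ny$. The synergy is negative for $ny$ and positive otherwise. Let the first message travel along $e,n,x,y$, marking all four nodes $+$. The next goes from $n$ to $y$ and on to $x$, turning both into $?$. The message from $e$ to $x$ now changes nothing and is dropped. Node $n$ keeps the sign $+$, although the trail through $e,x,y,n$ is negative.

Our results concern the trail sum itself. Carter's examples show that it need not be the true influence for multi-valued variables. We therefore record one familiar class in which it is exactly the sign that the network entails. Sufficiency below is a case of the evidential trails theorem of Druzdzel and Henrion, and the argument is the telescoping of Weitz [2006].

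**Theorem 1 (noisy-OR networks)** *Consider independent binary causes with priors in $(0,1)$, and observed findings with likelihoods $1-q_0\prod_i q_i(x_i)$, where $0<q_0<1$ and $0<q_i\le1$. Each arc has a sign $\varepsilon_i$, with $q_i$ non-increasing if $\varepsilon_i=+$ and non-decreasing if $\varepsilon_i=-$. The intercausal signs are $-\varepsilon_i\varepsilon_j$. Two causes $e$ and $n$ have non-negative posterior covariance for all parameter values if and only if $\Sigma(e,n)\in\{+,0\}$. The same holds with "non-positive" and $\{-,0\}$.*

**Proof:** Reversing the outcomes of $n$ exchanges the two statements. Suppose that all trails are positive, and let $Z(e,n)$ be the joint probability of $e$, $n$, and the findings. We show by induction on the number of arcs that $Z(1,n)/Z(0,n)$ is non-decreasing in $n$.

Give each child of $e$ its own copy of $e$, and switch the copies from $0$ to $1$ one at a time. Up to a constant, the ratio is the product of the ratios for these steps. Fixed copies are absorbed into the constants $q_0$, so we may assume that $e$ has a single child $f$.

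Delete $e$ and $f$. Let $m(n)$ be the posterior expectation, given $n$, of $\prod_i q_i(x_i)$ over the other parents of $f$. The ratio is proportional to

$$\frac{1-q_0q_e(1)m}{1-q_0q_e(0)m},$$

which is monotone in $m$ in direction $\varepsilon_e$. Moreover, $m(n)=\prod_iE_i[q_i(x_i)\mid n]$, where $E_i$ refers to the smaller network with the prior of each $x_j$, $j<i$, reweighted by $q_j$. Every trail from $x_i$ to $n$ in that network has sign $-\varepsilon_e\varepsilon_i$. By induction, or trivially if $x_i=n$, each factor of $m(n)$ is monotone in direction $\varepsilon_e$. The ratio is therefore non-decreasing.

Conversely, given a negative trail, make $q_i$ strictly monotone on its arcs and equal to $1$ on all others. The causes on the trail form a Markov chain whose transition determinants have the intercausal signs, so the covariance is negative. □

## Turn-Labelled Graphs

**Definition 2 (turn labelling)** *Let $G$ be a loopless multigraph with distinct vertices $s$ and $t$, and let $G^+$ be $G$ with a new edge $\rho$ joining them. A* turn *at $v$ is an ordered pair $(a,b)$ of distinct edges of $G^+$ at $v$. Each turn has a label $w_v(a,b)$ in a group $\Gamma$. An $s$–$t$ path of $G$ with edges $a_1,\dots,a_k$ has the label*

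$$w_s(\rho,a_1)\,w(a_1,a_2)\cdots w(a_{k-1},a_k)\,w_t(a_k,\rho).$$

*$G$ is* uniform *if all these paths have the same label. It has* symmetric signs *if $\Gamma=\{1,-1\}$ and $w_v(a,b)=w_v(b,a)$ throughout.*

In a QPN, the sign of a turn at $v$ is the intercausal sign if both arcs enter $v$, the sign of the entering arc if exactly one does, and $+$ if neither does. Treating $\rho$ as an arc that leaves both of its ends, we recover the sign of a trail as the product over its turns.

**Definition 3 (bridge)** *A* (Wheatstone) bridge *is a set of five edges $c=uv$, $a$, $a'$, $b$, $b'$ with the following property. There are disjoint connected vertex sets $S\ni s$ and $T\ni t$, avoiding $u$ and $v$, such that $a,a'$ join $S$ to $u,v$ respectively and $b,b'$ join $u,v$ respectively to $T$. The bridge is* balanced *if*

$$w_u(a,b)\,w_u(c,b)^{-1}\,w_v(a',c)^{-1}=w_u(a,c)\,w_v(c,b')\,w_v(a',b')^{-1}.\tag{1}$$

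Choose paths $A,A'$ from $s$ through $S$ that end with $a,a'$, and paths $B,B'$ through $T$ to $t$ that begin with $b,b'$. They form four $s$–$t$ paths: $AB$, $A'cB$, $AcB'$, and $A'B'$. Let $g,g'$ be the products of the turns on $A,A'$, including the turn at $s$. The first two paths agree exactly when $g^{-1}g'$ equals the left side of (1). The last two agree exactly when it equals the right side. Hence the bridge is balanced if all four paths agree, and in a balanced bridge any three agreeing paths force the fourth to agree.

A *bipolar orientation* of $G$ is an acyclic orientation with $s$ as its only source and $t$ as its only sink. If $G^+$ is 2-connected, every $s$–$t$ path $P$ is directed in some bipolar orientation. To find one, build $G^+$ from the cycle $P+\rho$ by adding open ears, and direct each ear forward in a topological order of the part of $G$ already built.

We use the following theorem of de Fraysseix, Ossona de Mendez, and Rosenstiehl [1995].

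**Theorem 2 (single reversals)** *If $G^+$ is simple and 3-connected, any two bipolar orientations of $G$ are joined by a sequence of bipolar orientations in which consecutive members differ on one edge.*

**Theorem 3 (bridge criterion)** *Let $G^+$ be simple and 3-connected, and fix any bipolar orientation of $G$. Then $G$ is uniform if and only if the directed $s$–$t$ paths of that orientation have a common label and every bridge is balanced.*

**Proof:** Necessity was shown above. For sufficiency, let all directed $s$–$t$ paths of a bipolar orientation $O$ have label $\lambda$. Let the bipolar orientation $O'$ arise by reversing an edge $c$ from $u\to v$ to $v\to u$. By Theorem 2, it is enough to show that all directed $s$–$t$ paths of $O'$ have label $\lambda$.

A path of $O'$ that is not a path of $O$ has the form $A'cB$, with $A'$ from $s$ to $v$ and $B$ from $u$ to $t$. In $O$, choose directed paths $A$ from $s$ to $u$ and $B'$ from $v$ to $t$. None of $A,A',B,B'$ uses $c$.

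Since both orientations are acyclic, $O-c$ has no directed walk of positive length that begins and ends in $\{u,v\}$. Thus $A$ and $B$ avoid $v$, $A'$ and $B'$ avoid $u$, and $A\cup A'$ meets $B\cup B'$ only in $u$ and $v$. These paths therefore define a bridge. The paths $AB$, $AcB'$, and $A'B'$ are directed in $O$ and have label $\lambda$. By balance, so does $A'cB$. □

## Computing the Trail Sum

A directed sequence of consecutive edges is *usable* if it occurs on some $s$–$t$ path, extended by $\rho$ at both ends. Usability is a question about at most two disjoint paths and can be decided in polynomial time [Shiloach, 1980].

A *piece* is a set $F$ of at least two edges of $G$ that shares exactly two vertices, its *poles*, with the remaining edges of $G^+$. The algorithm in Figure 1 removes pieces one at a time.

```
Given:  A turn-labelled graph G with terminals s, t.
Output: Whether G is uniform.
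Main Program:
  delete the edges that lie on no s-t path;
  while G has more than one edge do
  begin
    F := a minimal piece;
    replace F by one edge r that imitates
      a path between the poles of F;
    for each usable sequence (c, r, d) do
      if F, entered from c and left by d, is not uniform
        then return false;          { Theorem 3 }
  end
  return true
```

Figure 1: The test for uniformity.

**Theorem 4 (uniformity)** *For any group $\Gamma$, uniformity can be decided with polynomially many elementary steps, group operations, and equality tests.*

**Proof:** First let $G^+$ be simple and 3-connected. In a bipolar orientation, two directed paths from $s$ that end with the same edge can be completed to $t$ in the same way. The first condition of Theorem 3 thus holds exactly when each edge is reached with a single partial product and the complete products at $t$ agree. One pass in topological order checks this.

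Five given edges form a bridge if $G-\{u,v\}$ has two disjoint connected subgraphs, each containing at most three prescribed vertices. The existence of disjoint connected subgraphs with a bounded number of prescribed vertices is decidable in polynomial time [Robertson and Seymour, 1995]. We can therefore list all bridges and check (1).

Now let $G$ be arbitrary. After the first line of Figure 1, $G^+$ is 2-connected. If $G$ has at least two edges, its whole edge set is a piece. A minimal piece $F$, with poles $x,y$, consists either of two parallel edges or of the edges incident with one component of $G^+-\{x,y\}$. It can be found by trying all pairs $x,y$.

The graph $F+xy$ is 2-connected. Its edges cannot be divided into two sets of size at least two that share only two vertices, because the set without $xy$ would be a smaller piece. Hence $F+xy$ either has three edges or is simple and 3-connected. In both cases we can test $F$, for any labels on the turns that enter and leave it.

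Fix an $x$–$y$ path $R$ in $F$. Label the turns of the new edge $r$ so that crossing $r$ has the same effect as crossing $R$, in either direction. This is done by merging the interior turns of $R$ into the turns at $x$.

An $s$–$t$ path that uses an edge of $F$ crosses $F$ once, from pole to pole. That portion may be exchanged for any other crossing in the same direction. By cancellation, the original graph is uniform exactly when the reduced graph is uniform and $F$ passes all the tests in the inner loop. Each round removes an edge and makes polynomially many tests. □

It remains to handle the nodes outside $K$, where head-to-head turns are forbidden. We use dynamic programming on pairs, in the manner of Perl and Shiloach [1978].

**Theorem 5 (trail sums)** *In a zero-free QPN with any set of observed nodes, $\Sigma(e,n)$ can be computed in polynomial time.*

**Proof:** Delete the arcs leaving $L$, keeping $K$ unchanged. Give $e$ and $n$ new children $e^*$ and $n^*$. Evidential trails now correspond to the paths from $e^*$ to $n^*$ with no head-to-head node outside $K$. Order the nodes topologically, with $K$ first and $e^*,n^*$ last.

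Call a path a *segment* if it has at least two arcs, it has no head-to-head node outside $K$, and its ends lie outside $K$ and come after all its interior nodes. Its sign is the product of its interior turns. For arcs $a=(x\to x')$ and $b=(y\to y')$ with distinct heads outside $K$, let $M(a,b)$ be the sign sum of the segments with first arc $a$ and last arc $b$. Then $\Sigma(e,n)=M(e\to e^*,\,n\to n^*)$.

If the latest interior node of a segment is outside $K$, it has an outgoing arc on the segment. That arc must lead to an end, so the node is $x$ or $y$. This leaves three cases.

1. If $x=y$, then $M(a,b)=w_x(a,b)$.

2. Suppose that $x\ne y$ and that the later of the two is outside $K$. Say it is $x$, the other case being the mirror image. Then $M(a,b)=0$ unless $x$ precedes $y'$, in which case
$$M(a,b)=\bigoplus_{a'\text{ entering }x}w_x(a,a')\otimes M(a',b).$$
Indeed, deleting $x'$ leaves a segment. Conversely, $x'$ comes after $x$ and differs from $y'$, so it lies on no segment counted by $M(a',b)$.

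3. If $x\ne y$ and both lie in $K$, the segments are given by all $x$–$y$ paths in the underlying graph on $K$. The sum is $0$ if there is no such path, and $?$ if some usable turn has sign $?$. Otherwise, replace every $?$ by $+$ and apply Theorem 4. The sum is the sign of any one path if the graph is uniform, and $?$ if it is not.

There are quadratically many pairs $(a,b)$, and the recursion in case 2 always moves one head earlier in the order. □

For symmetric signs, the algorithm of Robertson and Seymour is not needed. The pieces can be tested by sign propagation, provided that signs are kept on directed edges and cross only usable turns.

Start with $w_s(\rho,a)$ on each edge $a$ directed out of $s$, and with $0$ elsewhere. For each usable turn $(a,b)$ at $v\notin\{s,t\}$, add to the sign of $b$ the sign of $a$ multiplied by $w_v(a,b)$. Repeat until nothing changes. Finally, multiply the sign of each edge $a$ entering $t$ by $w_t(a,\rho)$, and sum the results.

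**Theorem 6 (propagation on edges)** *If $G^+$ is simple and 3-connected and the signs are symmetric, this procedure returns the sign sum of the $s$–$t$ paths, in whatever order it is run.*

**Proof:** The procedure sums over all walks from $s$ to $t$ whose turns are usable. These include all paths, so the result is correct if $G$ is not uniform.

Let $G$ be uniform. In a bipolar orientation $O$, every edge $c$ is reached with a single partial product $p_O(c)$. Let $O'$ be bipolar and differ from $O$ only on $c=uv$. Then $O-c$ still has a unique source and sink, so $p_O$ and $p_{O'}$ agree off $c$. For any $a$ entering $u$ and $b$ leaving $u$ in $O-c$, comparison of the three turns gives

$$p_O(c)\,p_{O'}(c)=w_u(a,c)\,w_u(c,b)\,w_u(a,b).$$

The right side is symmetric in $a$ and $b$. Each reversal of $c$ divides the other edges at $u$ into two nonempty classes, entering and leaving, and any two such divisions separate a common pair. So every reversal of $c$ multiplies $p(c)$ by the same sign.

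By Theorem 2, $p_O(c)$ depends only on the direction of $c$. Every usable turn is directed in some bipolar orientation, and so satisfies $p(b)=p(a)w(a,b)$. It follows that every walk considered has the sign of a path with the same last edge. □

## Conflict-Free Networks

Throughout this section, signs are symmetric.

**Definition 4 (regular labelling)** *Let $\tau\in\{1,-1\}$. $G$ is* $\tau$-regular *if there are signs $\sigma_s,\sigma_t$, and a sign $h_v(a)$ for each end $v$ of each edge $a$ of $G$, such that*

1. *$w_v(a,b)=\tau\,h_v(a)h_v(b)$ at every $v\notin\{s,t\}$;*
2. *$h_u(c)h_v(c)=\tau$ for every edge $c=uv$;*
3. *$w_s(\rho,a)=\sigma_sh_s(a)$ and $w_t(a,\rho)=\sigma_th_t(a)$.*

A path with $k$ edges has $k-1$ interior turns, so it collects an odd number of factors $\tau$. In a regular graph, a path from $s$ that arrives at $v$ by edge $a$ therefore has partial product $\sigma_s\tau h_v(a)$. A path that leaves $v$ by $b$ and runs to $t$ has partial product $\sigma_t\tau h_v(b)$. Every $s$–$t$ path has sign $\sigma_s\sigma_t\tau$.

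The case $\tau=1$ is ordinary balance. In a network of causes and findings, it says that reversing the outcomes of some causes makes every synergy positive.

For an example with $\tau=-1$, take any graph. Place a noisy-OR finding at each vertex, and on each edge place a cause that promotes the finding at one end and inhibits the finding at the other. Let two further causes $e$ and $n$ promote arbitrary sets of findings. Every evidential trail is then negative, however many loops there are.

**Theorem 7 (two forms of agreement)** *Let $G$ be simple and 3-connected, with symmetric signs, and let $s$ and $t$ be nonadjacent. Then $G$ is uniform if and only if it is $1$-regular or $(-1)$-regular.*

**Proof:** Sufficiency was shown above. We prove necessity by induction on the number of edges, and include among the graphs considered $K_4$, in which $s$ and $t$ are adjacent. In a subdivision, we call the subdivided edges *threads*.

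*Step 1: Subdivisions.* Let a thread from $x$ to $y$ have interior turns with product $\kappa$. Solving conditions 1 and 2 along the thread shows that given end values $h_x,h_y$ extend over it exactly when $h_xh_y=\tau\kappa$. Now replace the thread by one edge, and multiply the turns at $x$ that use it by $\kappa$. This preserves the signs of paths, and the original graph is $\tau$-regular exactly when the new one is.

*Step 2: A removable edge.* Let $G\ne K_4$. Let $\mathcal H$ be the family of subgraphs of $G$ that are subdivisions of simple 3-connected graphs, have $s$ and $t$ as branch vertices, and either subdivide $K_4$ or have no thread from $s$ to $t$. We claim that $G-c\in\mathcal H$ for some edge $c$.

The argument follows Barnette and Grünbaum [1969]. It uses the standard fact that a subdivision of a simple 3-connected graph remains such a subdivision when a new path joins two vertices not on a common thread.

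The family contains a subdivided $K_4$, which is a proper subgraph. To find it, take three internally disjoint $s$–$t$ paths and a shortest path in $G-\{s,t\}$ joining two of them. Let $H$ be a proper member of $\mathcal H$ with the most edges.

Suppose that some thread of $H$ has an interior vertex, and choose the $s$–$t$ thread if $H$ subdivides $K_4$. Its ends do not separate $G$, so a path with no edge or interior vertex in $H$ joins its interior to a vertex of $H$ off the thread. Adding this path gives a member of $\mathcal H$, which must be $G$. The path is a single edge, since $G$ has no vertex of degree two.

Otherwise, every thread is an edge. If $H$ missed a vertex, 3-connectivity would give a path through that vertex that meets $H$ only in its ends $x,y$, with $\{x,y\}\ne\{s,t\}$. Adding this path, and deleting $xy$ if present, would give a larger proper member. So $H$ is spanning, and adding any missing edge gives $G$. This proves the claim.

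By induction and Step 1, $G-c$ is $\tau$-regular for some $\tau$. Write $c=xy$. At an end of $c$ other than $s$ or $t$, put

$$\alpha(a)=h_x(a)\,w_x(a,c),\qquad \beta(b)=h_y(b)\,w_y(c,b).$$

*Step 3: The edge $c$ meets $s$ or $t$.* Say $x=s$, so that $y\ne t$. Since $G-\{s,y\}$ is connected, every edge $b\ne c$ at $y$ follows $c$ on some $s$–$t$ path. This path has sign $w_s(\rho,c)\beta(b)\sigma_t\tau$, so uniformity gives $\beta(b)=\sigma_sw_s(\rho,c)$ for all $b$. The values $h_s(c)=\beta$ and $h_y(c)=\tau\beta$ make $G$ regular.

*Step 4: The edge $c$ avoids $s$ and $t$.* Call an edge $a$ at $x$ and an edge $b$ at $y$ *partners* if some $s$–$t$ path contains $a,c,b$ consecutively, in either direction. Such a path has sign $\sigma_s\sigma_t\alpha(a)\beta(b)$, so partners satisfy $\alpha(a)\beta(b)=\tau$. It suffices to show that $\alpha$ and $\beta$ are constant, for then $h_x(c)=\tau\alpha$ and $h_y(c)=\tau\beta$ make $G$ regular.

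Let $B$ be the block of $G^+-\{x,y\}$ containing $\rho$. Since $G-\{x,y\}$ is connected and $s,t$ are nonadjacent, $B$ is 2-connected with at least three vertices. In $G-\{x,y\}$, all paths from a vertex $p$ to $B$ first meet $B$ at the same vertex $\pi(p)$.

Let $X$ be the set of neighbors of $x$ other than $y$, and define $Y$ likewise. If $p\in X$, $q\in Y$, and $\pi(p)\ne\pi(q)$, Menger's theorem gives two disjoint paths in $B$ from $\{s,t\}$ to $\{\pi(p),\pi(q)\}$. They extend disjointly to $p$ and $q$, so $xp$ and $yq$ are partners.

The set $\pi(X)\cup\{y\}$ separates $x$ from the rest of $B$ in $G$, so $|\pi(X)|\ge2$. Likewise $|\pi(Y)|\ge2$. The set $\pi(X\cup Y)$ also separates $x$ from the rest of $B$, so it has at least three elements.

After exchanging $x$ and $y$ if necessary, $\pi(X)$ therefore has at least three elements or an element outside $\pi(Y)$. Any two edges at $y$ other than $c$ then have a common partner, so $\beta$ is constant. Every edge at $x$ other than $c$ has a partner, so $\alpha$ is constant too.

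*Step 5: The base $K_4$.* Let $c=xy$ be the edge opposite to $st$. The graph $G-c$ consists of three $s$–$t$ paths with a common sign $\lambda$. By Step 1 it is $\tau$-regular for both values of $\tau$, with $\sigma_s=1$ and $\sigma_t=\lambda\tau$. Choose $\tau$ to be the product of the three turn signs at $x$. For the other two edges $a,a'$ at $x$,

$$\alpha(a)\alpha(a')=\tau\,w_x(a,a')\,w_x(a,c)\,w_x(a',c)=1.$$

Both of the other edges at $y$ have partners, so $\beta$ is also constant. We finish as in Step 4. □

In a $\tau$-regular graph, the three turns among any three edges at a vertex other than $s,t$ have product $\tau$. Three children of a node give the product $1$. Three parents that explain each other away give $-1$. Theorem 7 and Step 1 thus have the following consequence.

**Corollary 1 (unavoidable conflict)** *Consider a QPN with symmetric signs $+$ and $-$, and delete the arcs leaving $L$. Suppose that its underlying graph on $K$ contains a subdivision $H$ of a simple 3-connected graph in which $e$ and $n$ are nonadjacent vertices. Among the other nodes of $H$, let one have three children in $H$, and let another have three parents in $H$ with pairwise negative synergies. Then $\Sigma(e,n)={?}$, whatever the remaining signs are.*

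## Zero Synergies

If product synergy is defined separately for each value of the other parents [Wellman and Henrion, 1993], any pattern of zeros can occur, since the likelihood may be a product of pairwise factors.

**Definition 5 (synergy graph)** *The* synergy graph *of a finding has the parents of the finding as vertices, and joins those pairs whose synergy is not zero.*

**Theorem 8 (dichotomy)** *Fix a graph $J$. Consider networks of causes and observed findings in which every finding has as its synergy graph either $J$ or a single edge. If the non-isolated vertices of $J$ form a clique, $\Sigma(e,n)$ is computable in polynomial time. Otherwise, deciding whether $\Sigma(e,n)={?}$ is NP-complete.*

**Proof:** In the first case, delete the arcs from isolated parents, which lie only on trails of sign $0$, and apply Theorem 5.

In the second case, one or two trails certify ambiguity, so the problem is in NP. The graph $J$ has an induced subgraph that is a path on three vertices or a pair of disjoint edges. Findings with this smaller synergy graph are available, since the remaining parents can be new causes with no other child. A *link* will mean a finding with two parents. We always include a positive link between $e$ and $n$, so that the sum is $?$ exactly when a negative trail exists.

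Suppose first that the induced subgraph is a path. It is NP-complete to decide whether a digraph has an $s$–$t$ path through a given vertex $z$ [Fortune *et al.*, 1980]. By deleting useless vertices and arcs and splitting vertices into binary trees, we may assume the following. The vertex $s$ has just one arc, which leaves it, and $t$ has just one arc, which enters it. Every other vertex has an entering arc, a leaving arc, and degree at most three. The vertex $z$ has degree two.

Make each arc a cause, with $e$ and $n$ the arcs at $s$ and $t$. Make each vertex other than $s,t$ a finding whose parents are its arcs. Give a pair of parents nonzero synergy exactly when one enters and the other leaves. Let this synergy be negative at $z$ and positive elsewhere. The negative trails are the directed $s$–$t$ paths through $z$.

For two disjoint edges, we reduce from satisfiability, in the manner of Szeider's [2003] work on forbidden transitions. Join $e$ to $n$ by a series of stages, one for each variable and one for each clause, followed by a single negative link. A variable stage has two parallel routes, one for each truth value. A clause stage has one route for each literal. Each route is a chain of positive links.

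For every occurrence of a literal, choose a link on its route and a link on the route of the truth value that falsifies it. Take the routes long enough that no two chosen links share a cause. Merge each such pair of links into one finding, whose synergy graph is a pair of disjoint edges. A trail can use at most one link of each pair. A negative trail therefore exists exactly when some assignment makes a literal true in every clause. □

## Conclusions and Applications

We have shown that the sum over evidential trails is computable in polynomial time in every zero-free QPN. By Theorem 1, this sum gives exactly the signs entailed between causes in a two-level noisy-OR network. The zero synergies that Druzdzel and Henrion's definition permits at an observed node with positive probabilities merely detach a parent. They leave a clique and isolated vertices, which is the tractable case of Theorem 8.

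Theorem 7 accounts for the ambiguity of well-connected networks with explaining away. Negative synergies alone need not cause a conflict, as the $(-1)$-regular networks show. Under the conditions of Corollary 1, however, one triple of competing causes and one triple of common effects are enough, and no revision of the other signs can help. An explanation facility can identify those two nodes as the reason for the ambiguity.

Two limitations remain. Our running time is a polynomial of high degree, and we do not know whether the quadratic bound of node-based propagation can be attained by an exact method. Also, outside the class of Theorem 1, we have made no claim that the trail sum is the strongest, or even a valid, probabilistic conclusion.

## References

Arkin, E.M.; Papadimitriou, C.H.; and Yannakakis, M. 1991. Modularity of cycles and paths in graphs. *Journal of the ACM* 38(2):255–274.

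Barnette, D.W., and Grünbaum, B. 1969. On Steinitz's theorem concerning convex 3-polytopes and on some properties of planar graphs. In *The Many Facets of Graph Theory*. 27–40. Springer.

Carter, J.S. 2022. A note on incorrect inferences in non-binary qualitative probabilistic networks. arXiv:2208.09344.

Çela, E.; Klinz, B.; Lendl, S.; Woeginger, G.J.; and Wulf, L. 2023. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. arXiv:2303.00569.

de Fraysseix, H.; Ossona de Mendez, P.; and Rosenstiehl, P. 1995. Bipolar orientations revisited. *Discrete Applied Mathematics* 56:157–179.

Druzdzel, M.J., and Henrion, M. 1993. Efficient reasoning in qualitative probabilistic networks. In *Proceedings of AAAI-93*. 548–553.

Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science* 10(2):111–121.

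Harary, F. 1953. On the notion of balance of a signed graph. *Michigan Mathematical Journal* 2(2):143–146.

Kawase, Y.; Kobayashi, Y.; and Yamaguchi, Y. 2020. Finding a path with two labels forbidden in group-labeled graphs. *Journal of Combinatorial Theory, Series B* 143:65–122.

Perl, Y., and Shiloach, Y. 1978. Finding two disjoint paths between two pairs of vertices in a graph. *Journal of the ACM* 25(1):1–9.

Robertson, N., and Seymour, P.D. 1995. Graph minors. XIII. The disjoint paths problem. *Journal of Combinatorial Theory, Series B* 63(1):65–110.

Shiloach, Y. 1980. A polynomial solution to the undirected two paths problem. *Journal of the ACM* 27(3):445–456.

Szeider, S. 2003. Finding paths in graphs avoiding forbidden transitions. *Discrete Applied Mathematics* 126:261–273.

van Kouwen, F.; Renooij, S.; and Schot, P. 2009. Inference in qualitative probabilistic networks revisited. *International Journal of Approximate Reasoning* 50(5):708–720.

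Weitz, D. 2006. Counting independent sets up to the tree threshold. In *Proceedings of STOC-06*. 140–149.

Wellman, M.P. 1990. Fundamental concepts of qualitative probabilistic networks. *Artificial Intelligence* 44(3):257–303.

Wellman, M.P., and Henrion, M. 1993. Explaining "explaining away". *IEEE Trans. PAMI* 15(3):287–292.
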